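# Nearly Tight Coreset Sizes for Probabilistic k-Median with Fixed d ≥ 2 and Large Fixed k

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The position of a vehicle, a phone or a sensor is often known only as a probability distribution. Such data usually live in two or three dimensions, but each object may have many possible locations. In the *assigned probabilistic $k$-median problem*, each object, called a *node*, is attached to one of $k$ centers and pays its expected distance to that center.

A *coreset* is a small weighted set of nodes that preserves the cost of every set of $k$ centers up to a factor $1\pm\varepsilon$. Lammersen, Schmidt and Sohler [15] introduced coresets for this problem and pointed out that two quantities must be bounded: the number of nodes and the number of locations per node. For fixed $k$ and dimension $d$, both of their bounds are $\varepsilon^{-2}$ up to logarithmic factors, for a total size of $\varepsilon^{-4}$.

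In this paper, we determine how far these bounds can be improved when $d\ge2$ and $k\ge 4d^2/(d-1)$ are fixed. The optimal *exponent* of $1/\varepsilon$ turns out to depend on $k$. In the plane, for every fixed $k\ge16$ and up to polylogarithmic factors, the optimal number of nodes is $\varepsilon^{-2k/(k+4)}$ and the optimal total size is $\varepsilon^{-2k/(k+4)-2/3}$.

### 1.1 Related Work

**Clustering Uncertain Data.** The problem is due to Cormode and McGregor [9]. The Euclidean coreset of [15] extends Chen's ring sampling [6] and has $k^2d\varepsilon^{-2}$ nodes with $d\varepsilon^{-2}$ locations each, up to logarithmic factors. Fichtenberger and Schmidt [10] developed a heuristic from it. Shortening a single distribution is a 1-median coreset problem, for which Afshani and Schwiegelshohn [1] proved the tight bound $\tilde\Theta(\varepsilon^{-d/(d+1)})$ in fixed dimension. Combining [1] and [15] gives the exponent $2+d/(d+1)$ for the total size. We know of no better upper bound, and of no lower bound that exploits uncertainty.

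**Clustering Certain Data.** In unrestricted dimension, the optimal size of a Euclidean $k$-median coreset is $\tilde\Theta(\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\})$ [7, 8, 12, 14]. The dimension of the hard instances grows with $1/\varepsilon$, so these lower bounds do not apply to fixed $d$. For small $d$ and $k\ge2$, Huang et al. [13] proved the lower bound $\Omega(kd+k/\varepsilon)$ for weighted subsets.

### 1.2 Our Contribution

How many nodes does a coreset need, and can most of them be short? Put
$$\kappa:=\frac{k(d-1)}{d},\qquad \beta:=\frac{2\kappa}{\kappa+2}=\frac{2k(d-1)}{k(d-1)+2d},\qquad\text{so that}\quad \frac1\beta=\frac12+\frac1\kappa .$$

Our first result (Theorem 10) holds for fixed $d\ge2$ and $k\ge8$. There are instances for which every coreset contains $\tilde\Omega(\varepsilon^{-\beta})$ nodes that *each* have $\tilde\Omega(\varepsilon^{-d/(d+1)})$ locations. The coreset may use arbitrary distributions on $\mathbb R^d$ and arbitrary non-negative weights. Since $\beta\to2$ as $k$ grows, the exponent 2 for the number of nodes in [15] cannot be lowered uniformly in $k$, even in the plane.

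The construction places $M$ sites on a sphere. A node can store one bit per site in its expected distances, with amplitude about $M^{-d/(d-1)}$, and queries can read about $M^k$ parities of these bits. The difficulty is that a single coreset node can also store many bits, which spoils a direct counting argument. We therefore store Reed–Muller codewords and let the queries run the local test of [2, 4] *on the coreset*. This shows that each coreset node is worth only a constant number of codewords. A second test shows that short nodes carry little weight.

Our second result (Theorem 19) matches both exponents for fixed $d\ge2$ and $k\ge4d^2/(d-1)$. Its main ingredient is a geometric count. Up to error $\delta$, the cost of a node has constant algebraic complexity on each of $\tilde O(\delta^{-\kappa})$ boxes of center sets. We combine this with known tools:

- partial coloring [3, 16], used for repeated reweighting as in Matoušek's work on zonotopes [18];
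- Guth's polynomial partitioning [11], used on several levels as in range searching [17];
- the grouping of rings by Braverman et al. [5].

The upper bound is an existence result, and we do not bound the running time.

## 2 Preliminaries

Throughout, $d\ge2$ and $k$ are fixed, and constants may depend on them. A tilde hides a constant power of the logarithm of the parameter at hand. In the theorems this parameter is $1/\varepsilon$.

For a measure $\mu$ on $\mathbb R^d$, let $f_\mu(c):=\int|x-c|\,d\mu(x)$. If $\mu$ is a probability distribution, then $f_\mu$ is convex and 1-Lipschitz, and $\big|f_\mu(c)-|c|\big|\le f_\mu(0)$. For a finite set $C$ we write $f(C):=\min_{c\in C}f(c)$.

**Definition 1** (Probabilistic $k$-Median). A *node* consists of a weight $w_i\ge0$ and a finitely supported probability distribution $\mu_i$ on $\mathbb R^d$. Its support points are its *locations*. With $f_i:=f_{\mu_i}$, the cost of a finite set $V$ of nodes is $\operatorname{cost}(V,C):=\sum_{i\in V}w_if_i(C)$.

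In [15], a node may fail to be realized. Its realization probability can be absorbed into its weight, so the two models have the same cost functions.

**Definition 2** (Coreset). A finite set $U$ of nodes is a *$(k,\varepsilon)$-coreset* of $V$ if $|\operatorname{cost}(U,C)-\operatorname{cost}(V,C)|\le\varepsilon\operatorname{cost}(V,C)$ for all $C\subset\mathbb R^d$ with $1\le|C|\le k$. Its *total size* is the sum of the numbers of locations of its nodes.

By continuity, it is equivalent to require this only for $|C|=k$. We use three standard facts.

* **(F1)** For $\ell\le R$, the part of the boundary of a convex set inside a ball of radius $R$ meets $O((R/\ell)^{d-1})$ cubes of a grid of side $\ell$.
* **(F2)** The derivatives of order $j\ge1$ of the Euclidean norm at $z\neq0$ are $O(|z|^{1-j})$.
* **(F3)** If $Y$ is $\ell$-separated, $p>d$ and $\Lambda\ge1$, then $\sum_{y\in Y,\ |x-y|\ge\Lambda\ell}(\ell/|x-y|)^p=O(\Lambda^{d-p})$ for every $x$.

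For a cube $Q$ of side $\ell$ and a distribution $\mu$, define
$$K_Q(x):=\big(1+\operatorname{dist}(x,Q)/\ell\big)^{-(d+1)},\qquad \operatorname{load}(Q):=\ell\int K_Q\,d\mu .$$

**Lemma 3.**

1. *On $Q$, the function $|x-\cdot|$ is within $O(\ell K_Q(x))$ of a polynomial of degree at most $d+1$. Hence $f_\mu$ is within $O(\operatorname{load}(Q))$ of such a polynomial.*
2. *Over a grid of side $\ell$, we have $\sum_QK_Q(x)=O(1)$ and $\sum_Q\operatorname{load}(Q)=O(\ell)$.*
3. *We have $\operatorname{load}(Q)\le\ell$, and a subcube of side $\ell/2$ has at most half the load of $Q$.*

*Proof.* If $\operatorname{dist}(x,Q)\le\ell$, use the zero polynomial. Otherwise use the Taylor polynomial at the midpoint of $Q$, whose error is $O(\ell^{d+2}/\operatorname{dist}(x,Q)^{d+1})$ by (F2). Part 2 follows from (F3). Part 3 holds because $K_Q\le1$ and $K_Q(x)$ does not increase when we pass to a subcube. □

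## 3 Lower Bound for Euclidean k-Median

In this section, $k\ge8$.

### 3.1 Prescribing Expected Distances

**Lemma 4.** *There is a constant $\gamma>0$ with the following property. Let $\pi$ be the average of the uniform distributions on $J$ spheres around the origin with radii in $[1,2]$. Let $Y$ be an $\ell$-separated subset of these spheres, where $\ell\le1$. For every $g:Y\to\{0,1\}$ there is a probability distribution $\pi_g$ on the spheres such that $f_{\pi_g}-f_\pi$ equals $\gamma\ell^dg(y)/J$ at each $y\in Y$, and is $O(\ell^{kd})$ at all points at distance at least $1/2$ from $Y$.*

*Proof.* Let $p:=kd$ and $r:=\xi\ell$ for a small constant $\xi\le1/4$. By linear independence of monomials, there is a bounded function $\varphi$ supported on $[1/2,1]$ with $\int u\varphi(u)\,du=1$ and $\int u^{2j}\varphi(u)\,du=0$ for $j=0,\dots,p$.

For $y\in Y$, define a signed measure $\nu_y$ on the sphere containing $y$. It is invariant under the orthogonal maps fixing $y$, and under it the distance $t=|x-y|$ has density $r^{d-2}\varphi(t/r)$. Under the uniform distribution on this sphere, the distance has density $\Theta(t^{d-2})$ for $t\le1$. Thus $\nu_y$ has density $O(1)$ with respect to the uniform distribution. Its total variation is $O(r^{d-1})$, and $f_{\nu_y}(y)=r^d$.

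Average a polynomial of degree at most $p$ over the orthogonal maps fixing $y$. On the sphere, the result is a polynomial of degree at most $p$ in $t^2$. Hence $\nu_y$ annihilates all polynomials of degree at most $p$, including the constants. Taylor expansion at $y$ and (F2) give
$$|f_{\nu_y}(z)|=O\big(r^d(r/|z-y|)^p\big)\qquad\text{for }|z-y|\ge2r. \tag{1}$$

By (F3), the matrix $(f_{\nu_{y'}}(y))_{y,y'\in Y}$ equals $r^d(I+E)$, where the absolute row sums of $E$ are $O(\xi^p)$. Choose $\xi$ so that they are at most $1/2$. Then there are coefficients with $|\alpha_y|\le2\gamma\xi^{-d}/J$ such that $\pi_g:=\pi+\sum_y\alpha_y\nu_y$ gives the required values on $Y$. The $\nu_y$ have disjoint supports, so $\pi_g\ge0$ if $\gamma$ is small. The last assertion follows from (1) and $|Y|=O(J\ell^{1-d})$. □

### 3.2 Instance Construction

**The code.** Let $m$ be large and $M:=2^m$. A *pattern* is a function $g:\mathbb F_2^m\to\{0,1\}$, and $\operatorname{dist}$ between patterns is the relative Hamming distance. For $T\subseteq\mathbb F_2^m$, let $g(T)\in\{0,1\}$ be the parity of $\sum_{x\in T}g(x)$.

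Let $\mathrm{RM}$ be the set of polynomial functions of degree at most 2 on $\mathbb F_2^m$, called *codewords*. There are at most $2^{m^2}$ codewords, and distinct codewords have distance at least $1/4$. Moreover, $P(T)=0$ for every codeword $P$ and every 3-dimensional affine subspace $T$.

**Lemma 5** ([4, Theorem 1]). *For every pattern $g$, we have $\operatorname{dist}(g,\mathrm{RM})=O(\Pr_T[g(T)=1])$, where $T$ is a uniformly random 3-dimensional affine subspace.*

**Claim 6.** *There is a family $\mathcal T$ of $N=\Theta(M^k)$ sets of size $k$ such that the functions $\chi_T(P):=(-1)^{P(T)}$, $T\in\mathcal T$, are orthonormal and have mean zero under the uniform distribution on $\mathrm{RM}$.*

*Proof.* There are $\Theta(M^k)$ linearly independent $k$-sets $T$. Let $Z$ be the matrix whose columns are the elements of $T$. The entries of $ZZ^\top$ are the values $P(T)$ for $P(x)=x_ax_b$, and its column space is the span of $T$. So the linear form $P\mapsto P(T)$ is non-zero and is shared by at most $2^{k^2}$ of these sets. Keeping one set per form gives distinct non-trivial characters. □

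**The sites.** Choose $M$ points on the unit sphere that are $\ell_1$-separated, where $\ell_1=\Theta(M^{-1/(d-1)})$. Set
$$\tau:=m^{-3},\quad \delta:=(1-\tau)\tau\gamma\ell_1^d,\quad \theta:=\frac1{4m\sqrt N},\quad \varepsilon:=\frac{\delta\theta}m,\quad \ell_2:=\Big(\frac{\varepsilon}{\tau^2}\Big)^{1/(d+1)} .$$
Then $\varepsilon=\Theta(m^{-5}N^{-1/\beta})$, and $\ell_1^{kd},\ell_2^{kd}\le\varepsilon$ for large $m$.

The *sites* are the chosen points scaled by $\tau$. We identify them with $\mathbb F_2^m$ by the bijection from the next lemma. The *layer* of a function $f$ at height $t$ is the pattern $x\mapsto\mathbf 1[f(x)>t]$.

**Lemma 7.** *There is a bijection between the sites and $\mathbb F_2^m$ with the following property. For every distribution $\mu$ and every non-constant codeword $P$, the heights at which the layer of $f_\mu$ is within distance $1/100$ of $P$ lie in an interval of length $O(\delta)$.*

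*Proof.* Take a grid of side $B\tau\ell_1$. Let $\mathcal E$ be the space of functions on the sites that agree on each grid cube with a polynomial of degree at most $d+1$. By (F1), $\dim\mathcal E=O(M/B^{d-1})$, which is at most $M/100$ for a large constant $B$. Each cube contains $O(1)$ sites. By Lemma 3, for each $\mu$ there is $h\in\mathcal E$ with $\sum_x|f_\mu(x)-h(x)|=O(\tau\ell_1)$. This is at most $A\delta M$ for a constant $A$.

Call a 0/1-function on the sites *smooth* if it is within distance $3/100$ of $\mathbf 1[h>0]$ for some $h\in\mathcal E$. The sets $\{h>0\}$ have VC-dimension at most $\dim\mathcal E$. By Sauer's lemma, at most $2^{(H(0.01)+H(0.03))M}\le2^{0.3M}$ functions are smooth, where $H$ is the binary entropy.

A non-constant codeword has between $M/4$ and $3M/4$ ones. Under a random bijection it is therefore uniform over at least $\binom M{M/4}\ge2^{M/2}$ functions. By a union bound, some bijection makes no non-constant codeword smooth.

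Now suppose that the layers at $t$ and $t'>t+200A\delta$ are both within distance $1/100$ of $P$. We have $|f_\mu-h|\le100A\delta$ on all but $M/100$ sites. Hence $\mathbf 1[h-(t+t')/2>0]$ agrees with $P$ on all but $3M/100$ sites. So $P$ is smooth, a contradiction. □

**The stencils.** Take $J:=\lfloor1/\ell_2\rfloor$ spheres with radii $1+j\ell_2$, $j=1,\dots,J$, and let $q:=d+2$. A *stencil* is a sequence $a_0,\dots,a_q$ of points spaced at arc length $2\ell_2$ along a great circle of one of these spheres. Choose $\Theta(\ell_2^{-d})$ stencils whose points together are $\ell_2$-separated. Let $\pi^{\rm out}$ be given by Lemma 4, with $g=1$ at the last point of each stencil and $g=0$ at the other points. Put $\eta:=\tau\gamma\ell_2^d/J=\Theta(\varepsilon/\tau)$.

**The nodes.** For $P\in\mathrm{RM}$, apply Lemma 4 to the unit sphere with $g=P$, and scale the result by $\tau$ to obtain $\pi_P^{\rm in}$. Start from $(1-\tau)\pi_P^{\rm in}+\tau\pi^{\rm out}$, move the mass to a grid of side $\varepsilon$, and round the probabilities to multiples of $1/\lceil\varepsilon^{-d-1}\rceil$. This changes expected distances by $O(\varepsilon)$. Let $f_P$ be the expected distance function of the resulting node.

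The unperturbed distributions are rotation invariant. So there is a number $L\ge0$ such that, for all codewords, sites and stencils,
$$f_P(x)=L+\delta P(x)\pm O(\varepsilon),\qquad f_P(a_j)-f_P(a_0)=\eta\,\mathbf 1[j=q]\pm O(\varepsilon),\qquad f_P(0)=O(\tau). \tag{2}$$

**The weights.** Call $s\in\{-1,1\}^{\mathcal T}$ *admissible* if $|\theta\sum_Ts_T\chi_T(P)|\le1/2$ for all $P$. By Hoeffding's inequality, a random $s$ fails with probability at most $2^{m^2}\cdot2e^{-2m^2}\le1/2$. For admissible $s$, the instance $V_s$ gives node $P$ the weight
$$w_s(P):=\frac1{|\mathrm{RM}|}\Big(1+\theta\sum_{T\in\mathcal T}s_T\chi_T(P)\Big).$$
By Claim 6, the total weight is 1, and
$$\sum_Pw_s(P)P(T)=\frac{1-\theta s_T}2\qquad\text{for all }T\in\mathcal T. \tag{3}$$

### 3.3 Analysis of the Construction

Let $U$ be any $(k,\varepsilon)$-coreset of $V_s$, with weights $w_o$ and functions $f_o$. A *test* $\Phi$ is a linear combination of $O(1)$ functionals $f\mapsto f(C)$ with coefficients $O(1)$, where each $C$ consists of at most $k$ points of norm at most 2. Such sets $C$ have cost $O(1)$, so
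$$\sum_{o\in U}w_o\Phi(f_o)=\sum_Pw_s(P)\Phi(f_P)\pm O(\varepsilon). \tag{4}$$
Call a node *short* if it has at most $\tau^{2d+1}\ell_2^{-d}=\tilde\Theta(\varepsilon^{-d/(d+1)})$ locations, and *long* otherwise.

**Lemma 8.** *The short nodes of $U$ have total weight $O(\tau)$.*

*Proof.* By (2), (4) and Markov's inequality, the nodes with $f_o(0)>1/8$ have total weight $O(\tau)$. It remains to treat the others.

For a stencil, let $a'$ be obtained by moving $a_q$ a distance $\eta$ towards the origin. Consider
$$\Phi(f):=\sum_{j=1}^{q-1}|f(a_j)-f(a_0)|+\max\{0,f(a_0)-f(a')\}.$$
This is a non-negative test, because $|u-v|=u+v-2\min\{u,v\}$ and $\max\{0,u-v\}=u-\min\{u,v\}$. Since $f_P(a')\ge f_P(a_q)-\eta$, equation (2) gives $\Phi(f_P)=O(\varepsilon)$. Thus $\sum_ow_o\Phi(f_o)=O(\varepsilon)$ for every stencil.

Let $f=f_\mu$ belong to a short node with $f(0)\le1/8$. We show that $\Phi(f)=\Omega(\eta)$ on average over the stencils. Such nodes then have total weight $O(\varepsilon/\eta)=O(\tau)$.

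By convexity along the ray through $a_q$,
$$\frac{f(a_q)-f(a')}\eta\ge\frac{f(a')-f(0)}{|a'|}\ge\frac{|a'|-2f(0)}{|a'|}\ge\frac12 .$$
Hence the finite difference $D:=\sum_{j=0}^q(-1)^{q-j}\binom qjf(a_j)$ satisfies
$$D\ge\eta/2-2^q\Phi(f). \tag{5}$$

Call a stencil *remote* if its arc has distance at least $\ell_2/\tau^2$ from all locations of the node. Each location excludes $O(\tau^{-2d})$ stencils, so all but an $O(\tau)$ fraction of the stencils are remote. For a remote stencil, we bound $D$ by the $q$-th derivative of $f$ along the arc. By (F2) and the chain rule,
$$|D|=O(\ell_2^{d+2})\int\big(1+|x-a_0|^{-(d+1)}\big)\,d\mu(x).$$
By (F3), these bounds sum to $O(\ell_2^2+\ell_2\tau^2)=O(\ell_2\tau^2)$. The average of $|D|$ over the remote stencils is therefore $O(\tau^2\ell_2^{d+1})=O(\varepsilon)=o(\eta)$. Now (5) completes the proof. □

**Lemma 9.** *Suppose that $U$ has $n_{\rm long}$ long nodes. There are non-negative measures $z',z''$ on $\mathrm{RM}$ such that $z'$ has mass $O(1)$ and at most $5n_{\rm long}+1$ support points, $z''$ has mass $O(\tau\delta)$, and $z:=z'+z''$ satisfies*
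$$\frac1N\sum_{T\in\mathcal T}\Big|\sum_Pz(P)P(T)-L'+\frac{\delta\theta}2s_T\Big|=O(\varepsilon),\qquad\text{where }L':=L\cdot(k\bmod2)+\frac\delta2. \tag{6}$$

*Proof.* For $f\ge0$ with layers $g_t$ and a set $T$ of at most $k$ sites, let
$$\Psi_T(f):=\int_0^\infty g_t(T)\,dt=\sum_{\emptyset\ne S\subseteq T}(-2)^{|S|-1}f(S).$$
The identity follows by expanding the parity as $\sum_{S\neq\emptyset}(-2)^{|S|-1}\prod_{x\in S}g_t(x)$. So $\Psi_T$ is a test, and by (2),
$$\Psi_T(f_P)=L\cdot(|T|\bmod2)+\delta P(T)\pm O(\varepsilon). \tag{7}$$

Let $g_{o,t}$ be the layers of $f_o$. A 3-dimensional affine subspace has $8\le k$ points, and for such a set (7) is $O(\varepsilon)$. We average (4) over these subspaces and apply Lemma 5. This gives
$$\sum_ow_o\int_0^\infty\operatorname{dist}(g_{o,t},\mathrm{RM})\,dt=O(\varepsilon).$$

Let $P_{o,t}$ be the codeword within distance $1/100$ of $g_{o,t}$ if there is one, and let $P_{o,t}:=0$ otherwise. In both cases, $\operatorname{dist}(g_{o,t},P_{o,t})\le100\operatorname{dist}(g_{o,t},\mathrm{RM})$. Define $z(0):=0$ and
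$$z(P):=\sum_ow_o\cdot\big|\{t\ge0:P_{o,t}=P\}\big|\qquad\text{for }P\ne0 .$$
Every site lies in at most $M^{k-1}=O(N/M)$ sets of $\mathcal T$. So the average of $|g(T)-P(T)|$ over $\mathcal T$ is $O(\operatorname{dist}(g,P))$. Therefore $\sum_Pz(P)P(T)$ differs from $\sum_ow_o\Psi_T(f_o)$ by $O(\varepsilon)$ on average over $\mathcal T$. Equations (4), (7) and (3) now give (6).

A layer rounded to a non-zero codeword has at least $0.24M$ ones. So $z$ has mass $O\big(\frac1M\sum_x\sum_ow_of_o(x)\big)=O(1)$.

The layers of one node are nested, and layers close to different codewords differ in at least $0.23M$ sites. Hence each node contributes to at most five codewords. Let $z''$ be the contribution of short nodes to non-constant codewords, and let $z':=z-z''$. Then $z'$ has the stated support size. By Lemmas 7 and 8, the mass of $z''$ is $O(\tau\delta)$. □

**Theorem 10.** *Fix $d\ge2$ and $k\ge8$. For every sufficiently small $\varepsilon>0$ there is an instance in $\mathbb R^d$ such that every $(k,\varepsilon)$-coreset contains $\tilde\Omega(\varepsilon^{-\beta})$ nodes with $\tilde\Omega(\varepsilon^{-d/(d+1)})$ locations each.*

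*Proof.* The values of $\varepsilon$ defined above for consecutive $m$ have bounded ratio, so it suffices to treat these values. Since $N=\tilde\Theta(\varepsilon^{-\beta})$, it is enough to find an admissible $s$ for which every coreset has more than $N/m^3$ long nodes. Suppose that there is none.

Fix an admissible $s$ and apply Lemma 9 to a coreset with at most $N/m^3$ long nodes. Replace $z''$ by the empirical measure of $\lceil N/m^3\rceil$ independent samples, scaled to the same mass. For each $T$, the expected absolute change of $\sum_Pz(P)P(T)$ is
$$O\big(\tau\delta\sqrt{m^3/N}\big)=O(\delta\theta/\sqrt m).$$
Fix an outcome that achieves this on average over $\mathcal T$, and round all masses to multiples of $\varepsilon/N$.

The resulting measure $\hat z$ satisfies (6) with right-hand side $o(\delta\theta)$. Thus $s_T$ is the sign of $L'-\sum_P\hat z(P)P(T)$ for all but $o(N)$ sets $T$. The measure $\hat z$ has $O(N/m^3)$ support points, and each is described together with its mass by $O(m^2)$ bits. The set of wrong signs takes a further $o(N)$ bits. So there are only $2^{o(N)}$ admissible vectors, whereas we showed that there are at least $2^{N-1}$. □

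## 4 Coreset for Euclidean k-Median

### 4.1 Approximating Probability Distributions

The following bound is due to Afshani and Schwiegelshohn. We include a short proof of the form that we need.

**Lemma 11** (cf. [1]). *For every finitely supported distribution $\mu$ and $0<\varepsilon\le1/2$, there is a distribution $\mu'$ on $\tilde O(\varepsilon^{-d/(d+1)})$ of its locations with $|f_{\mu'}-f_\mu|\le\varepsilon f_\mu$ everywhere.*

*Proof.* Unless $\mu$ is a point mass, we may assume $\min f_\mu=f_\mu(0)=1$. Then $f_\mu(c)\ge(1+|c|)/3$. Build a quadtree on $[-1/\varepsilon,1/\varepsilon)^d$, splitting a cube $Q$ of side $\ell$ whenever $\ell\mu(Q)>\varepsilon$. Only $O(\log(1/\varepsilon))$ side lengths occur.

For $R=\ell,2\ell,4\ell,\dots$, the cubes of side $\ell$ at distance in $[R,2R)$ from the origin have total mass at most $1/R$. So $O(\min\{(R/\ell)^d,\ell/(R\varepsilon)\})=O(\varepsilon^{-d/(d+1)})$ of them are split. Only $O(1)$ cubes of side $\ell$ are closer than $\ell$. Hence there are $\tilde O(\varepsilon^{-d/(d+1)})$ leaves.

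By Carathéodory's theorem, we can keep $O(1)$ locations per leaf while preserving its moments of degree at most $d+1$. By Lemma 3, the error at $c$ is $O(\varepsilon\sum_QK_Q(c))=O(\varepsilon\log(1/\varepsilon))$. The mass outside the root is at most $\varepsilon$. There we keep two locations that preserve the mass and the integral of $|x|$, which causes error at most $2\varepsilon|c|$. Finally, rescale $\varepsilon$. □

### 4.2 Subdividing the Space of Center Sets

Fix one node with function $f=f_\mu$, and let $0<\delta\le1$. A dyadic subcube of $[0,1]^d$ is *heavy* if its load exceeds $\delta$. A *$\delta$-leaf* is a maximal dyadic subcube that is not heavy. By Lemma 3, ancestors of heavy cubes are heavy, heavy cubes have side greater than $\delta$, and the leaves tile $[0,1]^d$. There are $O(\ell/\delta)$ heavy cubes and $O(\ell/\delta)$ leaves of side $\ell$.

Let $f_{\min}$ be the minimum of $f$ on $[0,1]^d$, and let $t_Q:=\max_Qf$. Since $f$ is strictly convex on every line that misses some location, $t_Q>f_{\min}$. For $t>f_{\min}$, the level set $\{f=t\}$ is the boundary of a convex body. Let $X_\ell(t)$ be the number of heavy cubes of side $\ell$ that it meets, and let $X(t):=\sum_\ell X_\ell(t)$. Put
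$$\ell_0:=\delta^{1/d},\qquad M:=\ell_0/\delta=\ell_0^{1-d},\qquad\text{so that}\quad M^k=\delta^{-\kappa}.$$
We first show that low level sets meet few heavy cubes.

**Claim 12.** *For $t>f_{\min}$, we have $X_\ell(t)=O\big(M(t-f_{\min}+\ell)^{(d-1)/d}\big)$.*

*Proof.* We may assume $\ell>\delta$. Choose a point of level $t$ in each counted cube, and keep an $\ell$-separated subset $Y$ of $\Omega(X_\ell(t))$ of these points. Since $M\ell^{(d-1)/d}\ge1$, we may assume that $|Y|$ exceeds a large constant. By (F1), there is $\rho=\Theta(\ell|Y|^{1/(d-1)})$ with $\rho\ge32\ell$ such that each ball of radius $\rho$ contains at most $|Y|/4$ points of $Y$.

Let $y,z$ be a farthest pair in $Y$, and define
$$\psi(x):=|x-y|+|x-z|-|2x-y-z|\ge0 .$$
Then $\int\psi\,d\mu=2t-2f(\frac{y+z}2)\le2(t-f_{\min})$.

Let $Y'$ be the set of points of $Y$ farther than $\rho$ from both $y$ and $z$, so $|Y'|\ge|Y|/2$. At each $y'\in Y'$, the segment $yz$ subtends an angle of at least $60^\circ$. Therefore $\psi(y')\ge(2-\sqrt3)\rho\ge\rho/4$. As $\psi$ is 4-Lipschitz, $\psi\ge\rho/8$ within distance $\rho/32$ of $Y'$.

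By (F3), the sum $\sum_{y'\in Y'}(1+|x-y'|/\ell)^{-(d+1)}$ is $O(1)$ everywhere, and it is $O(\ell/\rho)$ at distance at least $\rho/32$ from $Y'$. So it is always $O((\psi(x)+\ell)/\rho)$. Each of its terms has $\mu$-integral $\Omega(\delta/\ell)$, because $y'$ lies in a heavy cube. Integration gives $|Y|\delta/\ell=O((t-f_{\min}+\ell)/\rho)$. Substituting $\rho$ proves the claim. □

**Lemma 13.** *If $k\ge6$, then $\sum_{\text{leaves }Q}(1+X(t_Q))^{k-1}=\tilde O(\delta^{-\kappa})$.*

*Proof.* There are $O(1/\delta)=O(M^2)$ leaves. Fix a side $\ell>\delta$ and a power of two $u$ with $\ell\le u=O(1)$. Let $\mathcal L$ be the set of leaves with $u/2<t_Q-f_{\min}+\ell\le u$. There are $\tilde O(1)$ pairs $(\ell,u)$. By Hölder's inequality, it suffices to show $\sum_{Q\in\mathcal L}X_\ell(t_Q)^{k-1}=O(M^k)$.

Put $v:=\ell/\ell_0$. There are $O(Mv)$ heavy cubes of side $\ell$, and $X_\ell(t)=O(Mv^{1-d})$ by (F1). Together with Claim 12, this gives
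$$X_\ell(t_Q)=O(M\omega)\quad\text{for }Q\in\mathcal L,\qquad\text{where }\omega:=\min\{1/v,\sqrt u\}=O(1).$$

Now fix a heavy cube $Q'$ of side $\ell$. We count the leaves $Q\in\mathcal L$ for which $f$ takes the value $t_Q$ on $Q'$. These values differ by at most $\sqrt d\,\ell$. Let $t_0$ be the smallest of them. Consider the segment from a maximizer of $f$ on $Q$ to a minimizer of $f$ on the unit cube. By convexity, it reaches level $t_0$ within the fraction
$$\frac{t_Q-t_0}{t_Q-f_{\min}}\le\min\Big\{1,\frac{\sqrt d\,\ell}{t_Q-f_{\min}}\Big\}=O(\ell/u)$$
of its length. So all these leaves meet the $O(\ell/u)$-neighborhood of one convex surface.

By (F1), this neighborhood meets $O(\lambda^{1-d}+(\ell/u)\lambda^{-d})$ dyadic cubes of side $\lambda$. Summing over $\lambda>\ell_0$ gives $O(M(1+v/u))$. There are only $O(M)$ leaves of side at most $\ell_0$. Summing over $Q'$, we obtain $\sum_{Q\in\mathcal L}X_\ell(t_Q)=O(M^2(v+v^2/u))$. Consequently,
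$$\sum_{Q\in\mathcal L}X_\ell(t_Q)^{k-1}=O\big(M^k\omega^{k-2}(v+v^2/u)\big)=O(M^k),$$
because $v\le\omega^{-1}$, $v^2/u\le\omega^{-4}$ and $k\ge6$. □

From now on we view $C=(c_1,\dots,c_k)$ as a point of $[0,1]^{kd}$. A *box* is a product of $k$ dyadic cubes. Call a function on a box *simple* if there are $6k$ polynomials of degree at most $d+1$, six in each variable $c_j$, with the following property: on every set on which the signs of all their pairwise differences are constant, the function equals a polynomial of degree at most $d+1$.

**Lemma 14.** *Let $k\ge6$ and $f=O(1)$ on $[0,1]^d$. There are functions $G^0,G^1,\dots$ such that, for almost all $C$,*
$$|G^h(C)|=O(2^{-h})\qquad\text{and}\qquad\Big|f(C)-\sum_{h'\le h}G^{h'}(C)\Big|=O(2^{-h}).$$
*Moreover, $G^h$ is simple on each box of a tiling of $[0,1]^{kd}$ by $\tilde O(2^{h\kappa})$ boxes with sides $\Omega(2^{-h})$.*

*Proof.* On each $2^{-h}$-leaf $Q$, let $f^h$ be the polynomial from Lemma 3, clipped to $[\min_Qf,\max_Qf]$. Put $G^0(C):=f^0(C)$ and $G^h(C):=f^h(C)-f^{h-1}(C)$. The two estimates follow from $|f^h-f|=O(2^{-h})$. The unit cube is a 1-leaf, so $G^0$ is simple.

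Let $h\ge1$ and $\delta:=2^{1-h}$. Consider $C$ with no center on the boundary of a dyadic cube, and let $Q_j$ be the $\delta$-leaf containing $c_j$. Let $j^*$ be the first index that minimizes $t_{Q_j}$, and let $t$ be this minimum.

- If $\min_{Q_j}f>t$, call $j$ *dead*. Let $Q_j'\supseteq Q_j$ be the largest dyadic cube on which $f>t$.
- Otherwise call $j$ *live*, and let $Q_j':=Q_j$.

The index $j^*$ is live. Almost every point of the box $\prod_jQ_j'$ gives the same $j^*$, the same $t$ and the same box. So these boxes form a tiling.

If $Q_j'$ is not the unit cube, its parent is heavy. On the parent, the minimum of $f$ is at most $t$ and the maximum is at least $t_{Q_j}\ge t$. So the parent meets $\{f=t\}$. Given $j^*$ and $Q_{j^*}$, there are therefore at most $1+2^dX(t)$ choices for each other $Q'_j$. By Lemma 13, there are $\tilde O(\delta^{-\kappa})$ boxes.

Finally, halve all sides of all boxes. By part 3 of Lemma 3, a $\delta$-leaf either is a $\delta/2$-leaf or has $\delta/2$-leaves as children. So on a halved box, each live center stays in one leaf of each kind. Because of the clipping, a dead center attains neither $f^h(C)$ nor $f^{h-1}(C)$. For each live center, take its two polynomials and four clipping constants. For each dead center, take six zero polynomials. These show that $G^h$ is simple. □

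### 4.3 Removing a Constant Fraction of the Nodes

We use two known results. The first is Guth's theorem for hypersurfaces, together with the Milnor–Thom bound. The *cells* of a non-zero polynomial are the connected components of the complement of its zero set.

**Lemma 15** ([11, Theorem 0.3]). *Given $n$ non-zero polynomials of degree $O(1)$ on $\mathbb R^{2d}$ and $r\ge1$, there is a non-zero polynomial of degree $O(r)$ each of whose cells meets at most $n/r$ of their zero sets. Every non-zero polynomial of degree $O(r)$ on $\mathbb R^{2d}$ has $O(r^{2d})$ cells.*

**Lemma 16** ([16]). *Let $y_1,\dots,y_J\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_J\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. Then there is $x\in[-1,1]^n$ with at least $n/2$ coordinates in $\{-1,1\}$ and $|\langle x,y_j\rangle|\le\lambda_j\|y_j\|_2$ for all $j$.*

In [16] these coordinates are arbitrarily close to $\pm1$, and the form above follows by compactness.

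Given simple functions $G_1,\dots,G_n$ on a common box, a *piece* is a set $I\subseteq[n]$ together with polynomials $P_i$, $i\in I$, of degree at most $d+1$. It is *valid at $C$* if $G_i(C)=P_i(C)$ for all $i\in I$.

**Lemma 17.** *There is a family of pieces such that, for almost all $C$ in the box, $[n]$ is a disjoint union of $\tilde O(1)$ pieces valid at $C$. For every $s>0$, only $\tilde O((n/s)^{2d})$ pieces of the family have more than $s$ members.*

*Proof.* Each function comes with $b:=\binom{6k}2$ differences of polynomials. Consider the first difference of every function. All of these depend only on the same two centers, so they are polynomials on $\mathbb R^{2d}$. Say that an index *crosses* a cell if its polynomial is not identically zero but vanishes somewhere in the cell.

For $l=1,\dots,\lfloor\log_2n\rfloor+1$, apply Lemma 15 with $r=2^l$, and multiply the polynomials obtained up to level $l$. The product has degree $O(2^l)$. This gives nested subdivisions. Level $l$ has $O(2^{2dl})$ cells, each crossed by at most $n2^{-l}$ indices.

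To a cell of level $l$, assign the indices that do not cross it but cross all its ancestors. There are at most $2n2^{-l}$ of them. Their signs are constant on the cell, and we record these signs. No index crosses a cell of the last level. So for almost all $C$, the sets assigned to the cells containing $C$ partition $[n]$.

Repeat this within each assigned set for the second difference, and so on. After $b$ rounds all signs are recorded, and they determine the polynomials $P_i$. There are $\tilde O(1)$ sequences of levels $(l_1,\dots,l_b)$, and each $C$ uses at most one piece per sequence. A sequence with sum $l$ yields $O(2^{2dl})$ pieces, each with at most $2^bn2^{-l}$ members. Both assertions follow. □

A *reweighting* of a set of nodes assigns new non-negative weights that preserve $\sum_iw_i$ and $\sum_iw_if_i(0)$. Nodes of weight zero are discarded.

**Lemma 18.** *Let $k\ge4d^2/(d-1)$. Consider $n$ nodes of total weight $W$ with $f_i(0)\le1$, where $n$ exceeds a large constant. There is a reweighting with at most $7n/8$ nodes that changes the cost of each $C$ by at most $\tilde O(n^{-1/\beta})\,W(1+\rho)$, where $\rho:=\operatorname{dist}(0,C)$.*

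*Proof.* The assumption on $k$ says that $\kappa\ge4d$. In particular, $k\ge6$ and $\beta\ge1$.

We always have $f_i(C)=\rho\pm1$. So any reweighting has error at most $2W$, which settles the case $\rho>n$. Otherwise, centers of norm above $\rho+2$ serve no node, and we replace them by copies of the center closest to the origin. Then all centers lie in $[-R,R]^d$ for a power of two $R=\Theta(1+\rho)$. There are $O(\log n)$ values of $R$. For each of them, we rescale this cube to $[0,1]^d$, where $f_i=O(1)$. We need one reweighting that has error $\tilde O(Wn^{-1/\beta})$ in all the rescaled problems.

We change only the $\lceil n/2\rceil$ lightest nodes, whose weights are at most $2W/n$. Their new weights will be $w_i(1+x_i)$ with $x_i\in[-1,1]$. Being a reweighting imposes two homogeneous linear equations on $x$.

Fix $R$ and $h\le\lceil\log_2n\rceil$, and take the functions $G_i^h$ from Lemma 14. For every box $B$, apply Lemma 17 to the $n_B$ nodes whose tiling contains $B$. We have $\sum_Bn_B=\tilde O(n2^{h\kappa})$. Call a piece *big* if it has more than
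$$s_h:=n\,(2^{h\kappa}/n)^{1/(2d)}\log^An$$
members, where $A$ is a constant. Since $n_B\le n$, the number of big pieces is
$$\sum_B\tilde O\big((n_B/s_h)^{2d}\big)\le\tilde O\big(2^{h\kappa}(n/s_h)^{2d}\big)=\tilde O(n)/\log^{2dA}n .$$
The hidden factors do not depend on $A$. For large $A$, there are thus $o(n)$ big pieces over all $R$ and $h$. For each of them we require the polynomial identity $\sum_{i\in I}w_ix_iP_i\equiv0$. Altogether, these are $o(n)$ homogeneous linear equations.

Almost every $C$ lies in $\tilde O(1)$ boxes with sides $\Omega(2^{-h})$, and each node uses exactly one of them. So the nodes are partitioned into $\tilde O(1)$ pieces valid at $C$. The big pieces contribute zero to $\sum_iw_ix_iG_i^h(C)$. The other pieces contain $\tilde O(\min\{n,s_h\})$ nodes. Hence this sum equals $\langle x,y_{R,h,C}\rangle$ for a vector that does not depend on $x$ and satisfies
$$\|y_{R,h,C}\|_2=\tilde O\Big(\frac W{\sqrt n}\,2^{-h}\min\big\{1,(2^{h\kappa}/n)^{1/(4d)}\big\}\Big)=\tilde O\big(Wn^{-1/2-1/\kappa}\big).$$
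In the last step we used $\min\{1,u^{1/(4d)}\}\le u^{1/\kappa}$ for all $u>0$, which holds because $\kappa\ge4d$.

Choose a $(1/n)$-net of $n^{O(1)}$ points $C$ that avoids all the exceptional null sets. Apply Lemma 16 with $\lambda=0$ for the equations and $\lambda=O(\sqrt{\log n})$ for the vectors $y_{R,h,C}$ of the net points. Summing over $h$ gives error $\tilde O(Wn^{-1/\beta})$. Truncating the sum over $h$ and passing to the net add $O(W/n)$. After replacing $x$ by $-x$ if necessary, at least $n/8$ coordinates equal $-1$, and these nodes are discarded. □

When Lemma 18 is applied repeatedly, the numbers of nodes decrease geometrically, so the last step dominates the error. For every $0<\eta\le1$, we therefore get a reweighting with
$$\tilde O(\eta^{-\beta})\text{ nodes and error at most }\eta W(1+\rho). \tag{8}$$

### 4.4 Coreset Construction and Correctness

**Theorem 19.** *Fix $d\ge2$ and $k\ge4d^2/(d-1)$. For $0<\varepsilon\le1/2$, every instance $V$ in $\mathbb R^d$ has a $(k,\varepsilon)$-coreset of $\tilde O(\varepsilon^{-\beta})$ nodes with $\tilde O(\varepsilon^{-d/(d+1)})$ locations each. Every coreset node uses only locations of one input node.*

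*Proof.* Take an optimal solution and treat each of its at most $k$ clusters separately. Move the center of the cluster to the origin. Put $\Delta_i:=f_i(0)$, $W:=\sum w_i$ and $H:=\sum w_i\Delta_i$, where the sums range over the cluster. For a center set $C$, let $\rho:=\operatorname{dist}(0,C)$ and $Z:=H+W\rho$. Since $\rho\le f_i(C)+\Delta_i$ and $H\le\operatorname{cost}(V,C)$, we have $Z\le3\operatorname{cost}(V,C)$.

The nodes with $\Delta_i=0$ have the same distribution and are merged into one. For a set $S$ of other nodes, define its *share* $\sigma(S):=\sum_{i\in S}(w_i/W+w_i\Delta_i/H)$. The total share is at most 2, and
$$\operatorname{cost}(S,C)\le\sum_{i\in S}w_i(\Delta_i+\rho)\le\sigma(S)Z. \tag{9}$$
The middle term does not change when $S$ is reweighted.

Ring $j$ consists of the nodes with $2^{j-1}<\Delta_i\le2^j$. We form two kinds of groups.

* A ring $S$ of share at least $\varepsilon$ is a group of its own. We scale it by $2^{-j}$ and apply (8) with $\eta=\varepsilon/\sigma(S)$.
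* The remaining rings are merged greedily into groups of consecutive rings with share below $2\varepsilon$. This gives $O(1/\varepsilon)$ groups. By Carathéodory's theorem, each has a reweighting with at most two nodes.

Since $\beta\ge1$, we keep $\sum_S\tilde O((\sigma(S)/\varepsilon)^\beta)+O(1/\varepsilon)=\tilde O(\varepsilon^{-\beta})$ nodes. By (8) and (9), every group has error at most $2\varepsilon Z$.

Call a group *active* for $C$ if some $c\in C$ satisfies $\varepsilon\min\Delta_i\le|c|\le\max\Delta_i/\varepsilon$, where $i$ ranges over the group. Only $O(\log(1/\varepsilon))$ groups are active.

Consider an inactive group $S$. If some center has norm below $\varepsilon\min\Delta_i$, then $f_i(C)=(1\pm\varepsilon)\Delta_i$ for all $i\in S$. Otherwise $f_i(C)=(1\pm\varepsilon)\rho$ for all $i\in S$. A reweighting preserves $\sum w_i$ and $\sum w_i\Delta_i$, so by (9) the error of $S$ is at most $2\varepsilon\sigma(S)Z$.

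The total error is therefore $O(\varepsilon\log(1/\varepsilon))\operatorname{cost}(V,C)$. We finish by applying Lemma 11 to each remaining node and rescaling $\varepsilon$. □

## 5 Applications

Theorems 10 and 19 together give the optimal sizes.

**Corollary 20.** *For fixed $d\ge2$ and $k\ge4d^2/(d-1)$, the optimal worst-case number of nodes of a $(k,\varepsilon)$-coreset is $\tilde\Theta(\varepsilon^{-\beta})$. The optimal worst-case total size is $\tilde\Theta(\varepsilon^{-\beta-d/(d+1)})$.*

They also determine the best exponents in bounds of the form used in [15], where one exponent must serve all $k$ and $d$.

**Corollary 21.** *Consider bounds $c(k,d)\,\varepsilon^{-\alpha}$, with an arbitrary function $c$, up to factors polylogarithmic in $1/\varepsilon$, the input size and the inverse of the smallest positive probability. The smallest $\alpha$ that is valid for all fixed $k$ and $d$ is 2 for the number of nodes and 3 for the total size. For $d=2$ and all fixed $k$, the values are 2 and $8/3$.*

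*Proof.* The upper bounds follow from Theorem 19. Indeed, a coreset for $k$ centers is also a coreset for fewer centers, and the line embeds in the plane.

For the lower bounds, let $k$ and $d$ grow in Theorem 10, or only $k$ in the planar case. Up to a common factor, the weights of $V_s$ can be written as realization probabilities in $[1/4,3/4]$. The instance has $2^{O(\log^2(1/\varepsilon))}$ nodes, $O(\varepsilon^{-d})$ distinct locations and smallest positive probability $\varepsilon^{O(1)}$. So all permitted extra factors are polylogarithmic in $1/\varepsilon$. □

The growth of $\beta$ towards 2 is caused by uncertainty. For certain points, one can replace the pieces in Lemma 18 by $n/100$ grid cells of side $O(n^{-1/d})$ and preserve the weight of each cell. Since $\operatorname{dist}(\cdot,C)$ is 1-Lipschitz, the remaining vectors have norm $O(Wn^{-1/2-1/d})$. The proof of Theorem 19 then gives $\tilde O(\varepsilon^{-2d/(d+2)})$ points for every fixed $k$. In the plane, certain points thus need only $\tilde O(1/\varepsilon)$ representatives, while uncertain points can need $\tilde\Omega(\varepsilon^{-2k/(k+4)})$ for $k\ge8$.

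We have not determined the optimal exponents for $2\le k<4d^2/(d-1)$ or for $d=1$. We also leave open whether negative weights allow smaller summaries.
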